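# HOW MANY LINEAR RELATIONS CAN CORRELATED NOISE FAKE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear relations among noisy variables can be counted by fitting a noise covariance with a prescribed support and counting the generalized eigenvalues equal to one. We ask how many such eigenvalues a support can produce from *every* dataset. For sparse supports the answer is, up to a constant factor, the largest $k$ such that the graph of correlated pairs contains $k$ disjoint connected sets of $k$ variables. For noise in independent blocks, it is exactly the largest block size. For wide bands, it asymptotically reaches the parameter count. Requiring also that no eigenvalue fall below one changes the answer to the weak maximum likelihood threshold of the graph. On a chain of $d$ sensors, this lowers it from order $\sqrt d$ to two. Finally, the true number of relations is identifiable at high signal-to-noise ratio exactly when the rows of the constraint matrix, treated as data, admit a maximum likelihood estimate in the Gaussian graphical model on the same graph. Semidefinite programming then recovers that number from $O(d)$ samples, even when the noise covariance is not identifiable.

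## 1 INTRODUCTION

Suppose that a signal $x\in\mathbb R^d$ obeys $m$ unknown relations $Ax=0$ and is measured as $y=x+\epsilon$. The pencil $\Sigma_yv=\lambda\Sigma_\epsilon v$ then has $m$ eigenvalues equal to one. Iterative PCA (Narasimhan & Shah, 2008) and GenEVD (Anonymous, 2026) estimate $m$ by fitting $\Sigma_\epsilon$ on a known support and counting these unity eigenvalues.

Some unity eigenvalues carry no evidence. Anonymous (2026) shows that least squares is a special case of GenEVD, and a regression can be fitted to any data. So one unity eigenvalue is always free. We ask how many are free for a given support. Three difficulties arise.

**Challenge 1: Counting gives only an upper bound.** With $q$ noise parameters, a generic covariance admits $k$ unity eigenvalues only if $k(k+1)/2\le q$. This is the count of Ledermann (1937). It does not say whether the equations have a real, positive semidefinite solution. Even without positivity, several ranks can be typical in real symmetric matrix completion (Bernstein et al., 2021).

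**Challenge 2: The classical tools need diagonal noise.** If $\Sigma_y^{-1}$ has positive entries, diagonal noise and a positive semidefinite signal can fit only one relation (Reiersøl, 1941; see Ning et al., 2015). If $\Sigma_y^{-1}$ is strictly totally positive, every finite eigenvalue of the pencil is simple (Gantmacher & Krein, 2002). Both arguments rely on sign patterns that correlated noise does not preserve.

**Challenge 3: The existing guarantee needs a noise cap.** Anonymous (2026) proves recovery of $m$ given a known spectral cap separating noise from signal, an initialization near the truth, and $q\le m(m+1)/2$. When every sensor may be noisy, the last condition excludes systems with fewer than about $\sqrt{2d}$ relations.

Table 1: Number of relations that can be fitted to every covariance. The first two columns give leading terms where square roots appear. The counting bound and the diagonal row are classical. We know of no earlier determination of the other entries.

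| Noise support | Counting bound | Unity test | One-sided test |
|---|---|---|---|
| Diagonal | $\sqrt{2d}$ | $1$ | $1$ |
| Blocks of size $b$ | $\sqrt{d(b+1)}$ | $b$ | $b$ |
| Star | $2\sqrt d$ | $2$ | $2$ |
| Chain | $2\sqrt d$ | at least $\sqrt{2d}$ | $2$ |
| Square grid | $\sqrt{6d}$ | at least $\sqrt{2d}$ | $2$ |
| Band, $1\ll b\ll d$ | $\sqrt{2db}$ | $\sqrt{2db}$ | $b+1$ |

### 1.1 Our Approach Separates Connectivity from Positivity

**Creating unity eigenvalues.** Strong noise on a connected set of sensors can mask every linear combination of them except a chosen one. On enough large connected sets, the chosen combinations can be made uncorrelated. Each then gives a unity eigenvalue.

**Excluding unity eigenvalues.** A Lyapunov inequality limits the multiplicity that small components can create, however many there are. A graph decomposition reduces general supports to this case and to the counting bound.

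**Replacing the cap.** If the fitted signal must be positive semidefinite, the residuals $Ay$ bound the fitted noise, unless some admissible noise is invisible to $A$.

### 1.2 Contributions and Guarantees

1. **The unity test.** We determine the number of free unity eigenvalues up to a constant for all sparse supports, exactly for blocks, and asymptotically for wide bands (Theorems 2 and 3).
2. **The one-sided test.** We determine its free count exactly for every support (Theorem 4).
3. **Identifiability.** We give a necessary and sufficient condition for identifying $m$ at high signal-to-noise ratio, and the scale at which identification becomes stable (Theorem 5).
4. **Estimation.** We recover $m$ at that scale with no cap, initialization, or parameter count (Theorem 6).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the semidefinite order. A vertex set is connected if it induces a connected subgraph. The clique and chromatic numbers are $\omega$ and $\chi$.

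## 2 PROBLEM FORMULATION

**Observation model.** We use the model of Anonymous (2026). The samples are i.i.d. and centered, with covariance $\Sigma_y=\Sigma_x+\Sigma_\epsilon\succ0$ and sample covariance $S_y$. The matrix $A\in\mathbb R^{m\times d}$, with $1\le m<d$, has orthonormal rows spanning $\mathcal C=\ker\Sigma_x$. Let $\sigma_{\mathcal C}^2$ be the smallest nonzero eigenvalue of $\Sigma_x$, and put
$$\sigma^2=\|A\Sigma_\epsilon A^\top\|,\qquad \mathrm{SNR}=\sigma_{\mathcal C}^2/\sigma^2 .$$

**The noise graph.** A graph $G$ on $\{1,\dots,d\}$ lists the pairs whose errors may be correlated. Thus $\Sigma_\epsilon$ lies in the cone
$$\mathcal K=\{E\succeq0:\ E_{ij}=0\text{ for all nonadjacent }i\ne j\},$$
which has $q=d+e(G)$ parameters, where $e$ counts edges. Singular noise is allowed.

**Two tests.** For $\Sigma\succ0$ and $E\in\mathcal K$, let $\lambda_1\le\dots\le\lambda_d$ in $(0,\infty]$ be the reciprocals of the eigenvalues of $\Sigma^{-1/2}E\Sigma^{-1/2}$. By Courant–Fischer,
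$$\lambda_j(\Sigma,E)=\min_{\dim L=j}\ \max_{0\ne v\in L}\frac{v^\top\Sigma v}{v^\top Ev}.\tag{1}$$
Consequently, for every $E$,
$$a\Sigma\preceq\Sigma'\preceq b\Sigma\quad\Longrightarrow\quad a\lambda_j(\Sigma,E)\le\lambda_j(\Sigma',E)\le b\lambda_j(\Sigma,E).\tag{2}$$

We say that $\Sigma$ passes the **unity test** of order $k$ and tolerance $\tau$ if some $E\in\mathcal K$ puts at least $k$ eigenvalues in $[1-\tau,1+\tau]$. It passes the **one-sided test** if these can be taken to be $\lambda_1,\dots,\lambda_k$. At $\tau=0$, the extra requirement says that the fitted signal covariance $\Sigma-E$ is positive semidefinite. Both tests range over all of $\mathcal K$, so they do not depend on a fitting algorithm.

**Problem of interest.** Determine $u(G)$, the largest $k$ such that every $\Sigma\succ0$ passes the unity test of order $k$ for every $\tau>0$. Determine also $u_+(G)$, its analogue for the one-sided test.

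**Lemma 1 (Free fits are almost always exact).** *If $k\le u(G)$, almost every $\Sigma\succ0$ passes the unity test of order $k$ with $\tau=0$. If $k>u(G)$, a nonempty open set of covariances fails it for some $\tau>0$. Moreover $u(G)(u(G)+1)/2\le q$.*

The proof is in Appendix A.

**Detecting matrices.** Call a matrix $A$ with $d$ columns *detecting* if $AEA^\top\ne0$ for every nonzero $E\in\mathcal K$. This is an open condition that depends only on the row space. For a detecting $A$ with orthonormal rows, define
$$\kappa_+=\max_{0\ne E\in\mathcal K}\frac{\|E\|}{\|AEA^\top\|}\in[1,\infty).$$
Anonymous (2026) assumes that $E\mapsto AEA^\top$ is injective on all symmetric matrices with the given support. Detection only excludes positive semidefinite elements from its kernel.

Detection is known in another setting. Regard the rows of $A$ as observations from the Gaussian graphical model on $G$. The maximum likelihood estimate exists exactly when $A$ is detecting (Bernstein et al., 2024, Lemma 3.9 and its proof). The fewest rows of a detecting matrix is therefore the *weak maximum likelihood threshold* $\operatorname{wmlt}(G)$ (Gross & Sullivant, 2018). The fewest rows for which almost every matrix is detecting is the *maximum likelihood threshold* $\operatorname{mlt}(G)$.

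## 3 COUNTING THE RELATIONS THAT NOISE CAN FAKE

### 3.1 Connected Sets Govern the Unity Test

Let $p(G)$ be the largest $k$ such that $G$ has $k$ disjoint connected sets with at least $k$ vertices each. Let
$$\rho(G)=\max_{R\ne\emptyset}\frac{|R|+e(G[R])}{|R|}$$
be the largest number of noise parameters per variable in any subsystem. For example, $\rho<4$ for planar graphs.

**Theorem 2 (Informal: general supports).** *For every graph,*
$$p(G)\le u(G)\lesssim\min\{\sqrt{\rho(G)}\,p(G),\ p(G)^2\}.$$

Thus $u$ has the order of $p$ on sparse supports. On any family of supports, $u$ is bounded exactly when $p$ is.

The lower bound sends some noise variances to infinity. Colin de Verdière (1998) uses such limits to contract edges, but his multiplicity parameter is bounded on paths. Here the surviving directions are chosen to suit the data, which makes a long path far more effective. For the upper bound, deleting $p$ vertices leaves $O(p^2)$ vertices outside the small components. Appendices B–D give the proofs.

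### 3.2 Blocks and Bands Lie at Opposite Extremes

**Theorem 3 (Informal: blocks and bands).** *For block-diagonal noise, $u$ is the largest block size. For noise of bandwidth $b$ with $1\ll b\ll d$, we have $u=(1+o(1))\sqrt{2q}$.*

The block statement extends to correlated noise the bound on multiplicity that total positivity gives for diagonal noise.

The sweep of Anonymous (2026) skips orders below about $\sqrt{2q}$. For wide bands, the uncapped unity test accepts every dataset at almost all of these orders, so it must skip them. For blocks, only orders up to $b$ are automatically accepted. Neither fact conflicts with the guarantee of that paper.

### 3.3 A One-Sided Test Gives the Weak Likelihood Threshold

**Theorem 4 (Informal: the one-sided test).** *For every graph, $u_+(G)=\operatorname{wmlt}(G)$.*

In particular $\omega(G)\le u_+(G)\le\chi(G)$. To see the lower bound, move as much covariance as possible from the signal into the noise. The relations of the remaining signal must be detecting, since otherwise more could be moved. The upper bound follows from the next theorem.

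### 3.4 Detection Decides Whether the Number of Relations Is Identifiable

As is usual in the Frisch scheme (Ning et al., 2015), we call $m$ *identified* if it is the largest number of relations in any decomposition of $\Sigma_y$ into a signal covariance and a member of $\mathcal K$. To measure stability, define
$$\Gamma_k(\Sigma)=\inf_{0\ne E\in\mathcal K}\frac{\lambda_k(\Sigma,E)}{\lambda_1(\Sigma,E)} .$$
An exact fit with $k$ relations gives $\Gamma_k=1$. Passing the one-sided test requires $\Gamma_k\le(1+\tau)/(1-\tau)$ when $\tau<1$.

**Theorem 5 (Informal: identifiability).** *If $A$ is not detecting, $m$ is not identified at any SNR. If $A$ is detecting, $m$ is identified once $\mathrm{SNR}>\kappa_+$. For white noise and an isotropic signal, $\Gamma_{m+1}(\Sigma_y)$ has order $1+\mathrm{SNR}/\kappa_+$ and tends to one as $\mathrm{SNR}/\kappa_+\to0$.*

So $m\ge\operatorname{mlt}(G)$ relations suffice for almost every $A$ at high SNR. Two suffice on a tree (Buhl, 1993) and four on a planar graph (Gross & Sullivant, 2018), whatever the number of sensors. The last sentence of the theorem shows that $\kappa_+$ is the right scale for stable identification for every detecting $A$. Appendix E gives the proofs.

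### 3.5 Semidefinite Programs Recover the Number of Relations

**Algorithm 1** One-sided estimation of the number of relations

**Input:** Sample covariance $S_y\succ0$ and noise graph $G$.

1. For $k=1,\dots,d$, let $U_k$ hold orthonormal eigenvectors for the $k$ smallest eigenvalues of $S_y$.
2. Compute $t_k=\max\{t:\ E\in\mathcal K,\ E\preceq S_y,\ U_k^\top EU_k\succeq t\,U_k^\top S_yU_k\}$.
3. Return the largest $k$ with $t_k\ge1/4$, or zero if there is none.

**Theorem 6 (Informal: estimating $m$).** *For sub-Gaussian data, if $\mathrm{SNR}\gtrsim\kappa_+$ and $n\gtrsim d+\log(1/\delta)$, Algorithm 1 returns $m$ with probability at least $1-\delta$.*

The guarantee of Anonymous (2026) uses $n\gtrsim m^2d$ samples, up to conditioning factors, and the three conditions in Challenge 3. Theorem 6 needs none of those conditions. It does need a higher SNR than a known cap requires. Appendix F gives the proof.

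## 4 WORKED EXAMPLES ILLUSTRATE THE THEORY

These numbers come from Lemmas 1 and 7–9 and Theorem 4. We ran no experiments.

**Equal parameter counts.** A star and a chain on $10^4$ sensors both have $q=19{,}999$. The star has $u=2$, because deleting its center leaves single vertices. The chain has $140\le u\le199$. Removing every second link of the chain brings $u$ down to $2$. All three supports have $u_+=2$.

**A wide band.** For $d=10^6$ and bandwidth $100$, we get $14{,}000\le u\le14{,}212$, while $u_+=101$.

## 5 CONCLUSION

The number of free unity eigenvalues is governed by how many large connected sets the noise graph contains. Rejecting fits with eigenvalues below one reduces it to the weak maximum likelihood threshold, and can replace a noise cap at high SNR. Two gaps remain: the factor $\sqrt\rho$ for general dense supports, and the constant for the chain, which lies between $\sqrt2$ and $2$.

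## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been independently checked.

# Supplementary Material

Appendix A records basic properties of $u$. Appendices B and C give the lower and upper bounds that Appendix D combines. Appendices E and F treat the one-sided test.

## A BASIC PROPERTIES

Let $\mathcal Z_k$ be the set of $\Sigma\succ0$ such that $\dim\ker(\Sigma-E)\ge k$ for some $E\in\mathcal K$. It is semialgebraic by the Tarski–Seidenberg theorem.

*Proof of Lemma 1.* Suppose that $\Sigma$ passes at order $k$ and tolerance $\tau<1$, with witness $E$. Diagonalize simultaneously:
$$\Sigma=T^\top T,\qquad E=T^\top\operatorname{diag}(1/\lambda_j)\,T.$$
Let $D$ be diagonal, with $D_{jj}=1/\lambda_j$ for the $k$ selected eigenvalues and $D_{jj}=1$ otherwise. Then $T^\top DT$ belongs to $\mathcal Z_k$ and lies between $\Sigma/(1+\tau)$ and $\Sigma/(1-\tau)$.

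Hence $\mathcal Z_k$ is dense in the positive definite cone when $k\le u(G)$. Its complement there is semialgebraic with empty interior, so it has measure zero. Symmetric matrices of nullity at least $k$ have codimension $k(k+1)/2$, and adding $\mathcal K$ raises the dimension by at most $q$. This gives $k(k+1)/2\le q$.

If $k>u(G)$, some $\Sigma$ fails at some $\tau>0$. By (2), a neighborhood of it fails at $\tau/2$. □

Thus $k\le u(G)$ if and only if $\mathcal Z_k$ is dense. We set $u=0$ for the graph with no vertices.

**Lemma 7 (Deletion and disjoint union).** *For any vertex set $X$, $u(G)\le|X|+u(G-X)$. Also $u(G_1\sqcup G_2)\le u(G_1)+u(G_2)$.*

*Proof.* Put $k=u(G-X)+1$, and assume that $X$ is not the whole vertex set. Take an open set of covariances on $G-X$ with no exact fit of order $k$. The matrices $\Sigma\succ0$ whose principal submatrix lies in this set form a nonempty open set. If such a $\Sigma$ had $\dim\ker(\Sigma-E)\ge k+|X|$, the kernel vectors vanishing on $X$ would give an exact fit of order $k$ for the submatrix. So $\mathcal Z_{k+|X|}$ is not dense.

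For the union, choose $\Sigma_i$ failing at order $u(G_i)+1$, with a common $\tau>0$. Every admissible $E$ is block diagonal. The pencil of $\Sigma_1\oplus\Sigma_2$ therefore has at most $u(G_1)+u(G_2)$ eigenvalues within $\tau$ of one. □

## B CREATING UNITY EIGENVALUES

An *$r$-tree* is built from an initial clique of $r$ vertices by repeatedly joining a new vertex to an existing clique of $r$ vertices. A $1$-tree is a tree.

**Lemma 8 (Packing).** *Let $V_1,\dots,V_t$ be disjoint vertex sets. Suppose that $G[V_j]$ has a spanning $r_j$-tree and that $|V_j|\ge r_1+\dots+r_j$ for each $j$. Then $u(G)\ge k:=r_1+\dots+r_t$.*

*Proof.* Fix $\Sigma\succ0$ and $\tau\in(0,1)$.

*Step 1: uncorrelated directions.* Choose successively $W_j\in\mathbb R^{d\times r_j}$, with zero rows outside $V_j$, so that $W=[W_1\cdots W_t]$ satisfies $W^\top\Sigma W=I_k$. This is possible because orthogonality to the earlier columns imposes only $r_1+\dots+r_{j-1}$ linear conditions on $\mathbb R^{V_j}$.

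Perturb each $W_j$ within its support so that any $r_j$ of its rows in $V_j$ are independent. Make the perturbation small enough that $H=W^\top\Sigma W$ satisfies $\|H-I\|<\tau$.

*Step 2: noise that masks the other directions.* Let $v$ be a vertex added to the $j$th tree. There is a vector $z_v$, supported on $v$ and the clique to which it was joined, with $z_v(v)=1$ and $W_j^\top z_v=0$. These $|V_j|-r_j$ vectors are independent, since they are triangular in the order of construction. They therefore span the orthogonal complement of $\operatorname{range}W_j$ in $\mathbb R^{V_j}$. Each is supported on a clique. Hence
$$N=\sum_vz_vz_v^\top+\sum_{i\notin\bigcup_jV_j}e_ie_i^\top$$
lies in $\mathcal K$ and has kernel $\operatorname{range}W$.

*Step 3: noise that matches the chosen directions.* Let $M_j$ be the invertible square submatrix of $W_j$ on the initial clique. Let $F$ equal $(M_jM_j^\top)^{-1}$ on the $j$th initial clique, for each $j$, and zero elsewhere. Then $F\in\mathcal K$ and $W^\top FW=I_k$.

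*Step 4: the limit.* Put $E_s=F+sN\in\mathcal K$, and write $F'=\Sigma^{-1/2}F\Sigma^{-1/2}$ and $N'=\Sigma^{-1/2}N\Sigma^{-1/2}$. The columns of $Q=\Sigma^{1/2}WH^{-1/2}$ are an orthonormal basis of $\ker N'$, and $Q^\top F'Q=H^{-1}$. Block inversion gives
$$(I+F'+sN')^{-1}\longrightarrow Q(I+H^{-1})^{-1}Q^\top\qquad(s\to\infty).$$
So $k$ eigenvalues of the pencil $(\Sigma,E_s)$ converge to those of $H$. For large $s$ they lie within $\tau$ of one. □

## C EXCLUDING UNITY EIGENVALUES

The next proof uses the classical fact that a Cauchy matrix solves a Lyapunov equation whose right-hand side has rank one.

**Lemma 9 (Small components).** *If every component of $G$ has at most $b$ vertices, then $u(G)\le b$.*

*Proof.* List the components as $V_1,\dots,V_t$. Let $D$ be diagonal, with value $j$ on $V_j$. Let $B\in\mathbb R^{d\times b}$ have, as its block of rows $B_j$ on $V_j$, the first $|V_j|$ rows of $I_b$. Define
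$$\Sigma_0=\int_0^\infty e^{-sD}BB^\top e^{-sD}\,ds,\qquad\text{so that}\qquad D\Sigma_0+\Sigma_0D=BB^\top .$$
If $v^\top\Sigma_0v=0$, then $\sum_je^{-sj}B_j^\top v_{V_j}=0$ for all $s\ge0$. Distinct exponentials are independent and each $B_j^\top$ is injective, so $v=0$. Hence $\Sigma_0\succ0$.

The set
$$\mathcal O=\{\Sigma\succ0:\ D\Sigma+\Sigma D\prec BB^\top\}$$
is open and contains $\Sigma_0-\varepsilon I$ for small $\varepsilon>0$.

Take $\Sigma\in\mathcal O$ and $E\in\mathcal K$. Since $E$ is block diagonal, $DE$ is symmetric and positive semidefinite. Every nonzero $v$ with $\Sigma v=Ev$ therefore satisfies
$$\|B^\top v\|^2>2v^\top D\Sigma v=2v^\top DEv\ge0 .$$
Thus $B^\top$ is injective on $\ker(\Sigma-E)$, so this kernel has dimension at most $b$. It follows that $\mathcal Z_{b+1}$ misses $\mathcal O$. □

## D PROOFS OF THEOREMS 2 AND 3

The following lemma is a weak form of the balanced crown decomposition of Casel et al. (2021). We include a proof. Its rounding step follows Lenstra et al. (1990).

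**Lemma 10 (Decomposition).** *Let $s\ge2$, and let $t$ be the largest number of disjoint connected sets of size at least $s$ in $G$. The vertices can be partitioned into $X,R,Q$ so that $|X|\le t$, $|R|\le7st$, no edge joins $R$ to $Q$, and every component of $G[Q]$ has fewer than $s$ vertices.*

*Proof.* Call a set *heavy* if it has at least $3s$ vertices, and *light* otherwise. Among all families of $t$ disjoint connected sets of size at least $s$, choose one with the most heavy sets.

*Step 1: heads and pieces.* Take a spanning tree of a heavy set. By maximality of $t$, each tree edge has fewer than $s$ vertices on one side. Direct the edge toward the other side. The tree has a sink, which we call its *head*. Deleting the head splits the tree into *pieces* of size less than $s$, each adjacent to the head. Each vertex outside the family also counts as a piece.

The *nodes* are the heads and the light sets, so there are $t$ nodes. Delete their vertices from $G$, and call the remaining components *cells*. Each cell is a union of pieces.

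*Step 2: cells have fewer than $s$ vertices.* Otherwise, adding adjacent pieces one at a time gives a connected union of pieces with size in $[s,2s)$. Removing it leaves every heavy set connected and of size more than $s$. This produces $t+1$ sets, a contradiction.

*Step 3: assigning cells.* For a set $Y$ of nodes, let $w(Y)$ be the total size of the cells adjacent to a node of $Y$. Choose $Y$ to minimize $w(Y)-4s|Y|$. Comparison with the empty set gives $w(Y)\le4s|Y|$. Call a cell *free* if it is not adjacent to $Y$.

For every set $Y'$ of nodes outside $Y$, the free cells adjacent to $Y'$ have total size
$$w(Y\cup Y')-w(Y)\ge4s|Y'|.$$
By the fractional form of Hall's theorem, the free cells can divide their sizes among adjacent nodes so that each node outside $Y$ receives $4s$. Shifting mass around cycles makes the support of this assignment a forest. Root each tree and give each node all of its child cells. A node loses only the contribution of its parent cell, so it receives more than $3s$ vertices. No cell is given twice.

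*Step 4: every node outside $Y$ is a head.* Form a new family. For a node in $Y$, keep its original set, which meets no free cell. For a node outside $Y$, take the node together with its child cells. These $t$ sets are disjoint and connected, and those of the second kind are heavy. If a node outside $Y$ were a light set, the number of heavy sets would have increased.

Let $X$ be the heads outside $Y$, let $Q$ be the union of the free cells, and let $R$ be the rest. Then $|X|\le t$ and $|R|\le3s|Y|+w(Y)\le7st$. A free cell has no outside neighbors except in $X$. □

**Theorem 2 (General supports).** *For every graph $G$, with $p=p(G)$ and $\rho=\rho(G)$,*
$$p\le u(G)\le\min\{8\sqrt\rho\,p,\ p(p+2)\}.$$

*Proof.* The lower bound is Lemma 8 with all $r_j=1$.

Apply Lemma 10 with $s=p+1$, for which $t\le p$. Lemma 9 gives $u(G[Q])\le p$. Lemma 1 gives
$$u(G[R])\le\sqrt{2\rho|R|}\le\sqrt{14\rho\,p(p+1)}\le\sqrt{28\rho}\;p .$$
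By Lemma 7, $u(G)\le(2+\sqrt{28\rho})\,p\le8\sqrt\rho\,p$, since $\rho\ge1$.

For the other upper bound, delete a maximal family of disjoint connected sets of size exactly $p+1$. It has at most $p$ members, and the remaining components have at most $p$ vertices. Lemmas 7 and 9 give $u(G)\le p(p+1)+p$. □

**Theorem 3 (Blocks and bands).**

*(i) If $G$ is a disjoint union of cliques and the largest has $b$ vertices, then $u(G)=b$.*

*(ii) If $i$ and $j$ are adjacent exactly when $0<|i-j|\le b$, where $1\le b<d$, then*
$$\sqrt{2db}-\tfrac32b\le u(G)\le\sqrt{2d(b+1)} .$$

*Proof.* For (i), use Lemma 9, and Lemma 8 with the largest clique as the only set and $r_1=b$.

For (ii), the upper bound is Lemma 1 with $q\le d(b+1)$. Let $t$ be the largest integer with $bt(t+1)/2\le d$, so that $t\ge\sqrt{2d/b}-3/2$. Choose disjoint intervals of lengths $b,2b,\dots,tb$. Each induces a $b$-tree, so Lemma 8 gives $u(G)\ge tb$. □

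**Remark (Sharpness of Theorem 2).** A union of $b$ cliques of size $b$ has $u=p=b$. A single clique on $p(p+2)$ vertices has $u=p(p+2)$. Bands with $b\le d/4$ have $u$ of order $\sqrt\rho\,p$. The lower bound for the grid in Table 1 follows by applying Lemma 8 along a Hamiltonian path.

## E PROOFS OF THEOREMS 4 AND 5

**Theorem 5 (Identifiability).**

*(i) If $A$ is not detecting, some $E\in\mathcal K$ has $\Sigma_y-E\succeq0$ and $\dim\ker(\Sigma_y-E)\ge m+1$.*

*(ii) If $A$ is detecting, then $\Gamma_{m+1}(\Sigma_y)\ge\eta:=\mathrm{SNR}/\kappa_+$. In particular, $m$ is identified when $\eta>1$.*

*(iii) Let $A$ be detecting, $P=A^\top A$, $\Sigma_\epsilon=I$ and $\Sigma_x=\gamma(I-P)$, so that $\eta=\gamma/\kappa_+$. Then $\Gamma_{m+1}(\Sigma_y)\le1+6\sqrt\eta$ for $\eta\le1$, and $\Gamma_{m+1}(\Sigma_y)\le7\eta$ for $\eta\ge1$.*

*Proof.* (i) Take a nonzero $F\in\mathcal K$ with $AFA^\top=0$. Positivity gives $FA^\top=0$, so $F$ vanishes on $\mathcal C$. Let $t>0$ be the largest number with $\Sigma_x-tF\succeq0$. This matrix vanishes on $\mathcal C$ and is singular on $\mathcal C^\perp$. Take $E=\Sigma_\epsilon+tF$.

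(ii) Scale a nonzero $E\in\mathcal K$ so that $\lambda_1(\Sigma_y,E)=1$. Then $E\preceq\Sigma_y$, so $AEA^\top\preceq A\Sigma_\epsilon A^\top$ and $\|E\|\le\kappa_+\sigma^2$. This bound takes the place of the cap in the Courant–Fischer argument of Anonymous (2026, Lemma 24). Every subspace of dimension $m+1$ contains a unit vector $v\perp\mathcal C$, and $v^\top\Sigma_yv\ge\sigma_{\mathcal C}^2$. By (1), $\lambda_{m+1}\ge\sigma_{\mathcal C}^2/(\kappa_+\sigma^2)=\eta$.

(iii) Choose $F\in\mathcal K$ with $\|AFA^\top\|=1$ and $\|F\|=\kappa_+$. Put $E=I+\eta F$. Let $\xi>1$ solve $\xi+1/\xi=2+\eta$, that is, $\eta=(\xi-1)^2/\xi$.

*The smallest eigenvalue.* Put $M=(\xi-1)P+\xi\gamma(I-P)$. Then $M\preceq\xi\Sigma_y-I$, and
$$\eta\,\|F^{1/2}M^{-1}F^{1/2}\|\le\frac{\eta}{\xi-1}+\frac{\eta\kappa_+}{\xi\gamma}=\frac{\xi-1}{\xi}+\frac1\xi=1 .$$
Hence $\eta F\preceq M$. So $E\preceq\xi\Sigma_y$, which gives $\lambda_1\ge1/\xi$.

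*The $(m+1)$st eigenvalue.* Let $z$ be a unit top eigenvector of $F$. From $F\succeq\kappa_+zz^\top$ we get
$$E\succeq E':=I+\gamma zz^\top,\qquad \alpha:=\|Pz\|^2\le1/\kappa_+ .$$
Write $z=\sqrt\alpha\,c+\sqrt{1-\alpha}\,w$ with unit vectors $c\in\mathcal C$ and $w\perp\mathcal C$. Both $\Sigma_y$ and $E'$ act as the identity on $\mathcal C\cap c^\perp$ and preserve the plane spanned by $c$ and $w$. On this plane, $\Sigma_y^{-1}E'$ has determinant one and trace
$$1+\gamma\alpha+\frac{1+\gamma(1-\alpha)}{1+\gamma}\le2+\eta .$$
Its two eigenvalues are positive, so they lie in $[1/\xi,\xi]$. Therefore $v^\top\Sigma_yv\le\xi\,v^\top Ev$ on $\mathcal C\oplus\mathbb Rw$, and $\lambda_{m+1}\le\xi$.

*Conclusion.* We have shown that
$$\Gamma_{m+1}(\Sigma_y)\le\xi^2=\Big(\tfrac12\sqrt\eta+\sqrt{1+\eta/4}\Big)^4 .$$
The right side is convex in $\sqrt\eta$, equals $1$ at $\eta=0$, and is less than $7$ at $\eta=1$. This proves the claim for $\eta\le1$. For $\eta\ge1$, let $\Sigma'=I+\kappa_+(I-P)$. Then $\Sigma'\preceq\Sigma_y\preceq\eta\Sigma'$, so (2) gives $\Gamma_{m+1}(\Sigma_y)\le\eta\,\Gamma_{m+1}(\Sigma')\le7\eta$. □

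**Theorem 4 (The one-sided test).** *For every graph, $u_+(G)=\operatorname{wmlt}(G)$. Moreover, for every $\Sigma\succ0$, each maximizer of $\operatorname{tr}E$ over $\{E\in\mathcal K:E\preceq\Sigma\}$ satisfies $\dim\ker(\Sigma-E)\ge\operatorname{wmlt}(G)$.*

*Proof.* A maximizer $E$ exists by compactness. Let the rows of $B$ be a basis of $\ker(\Sigma-E)$. Suppose that $BFB^\top=0$ for a nonzero $F\in\mathcal K$. Then $F$ vanishes on this kernel, so $\Sigma-E-\varepsilon F\succeq0$ for small $\varepsilon>0$. This contradicts maximality. Hence $B$ is detecting and has at least $\operatorname{wmlt}(G)$ rows. It follows that $u_+(G)\ge\operatorname{wmlt}(G)$.

For the converse, put $m=\operatorname{wmlt}(G)$. We may assume $m<d$. A detecting matrix with $m$ rows has full row rank, by minimality, so we may take its rows orthonormal. Form the model of Theorem 5(iii) with $\gamma=2\kappa_+$. By part (ii), $\Gamma_{m+1}(\Sigma_y)\ge2$. So $\Sigma_y$ fails the one-sided test of order $m+1$ whenever $\tau<1/3$. □

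**Remark (The last column of Table 1).** The known bounds $\omega\le\operatorname{wmlt}\le\chi$ (Gross & Sullivant, 2018) have short proofs. A matrix with fewer than $\omega$ rows annihilates a nonzero vector $z$ supported on a clique, and $zz^\top\in\mathcal K$. If the rows of $B$ are the indicators of the classes of a proper coloring, then $\operatorname{tr}(BEB^\top)=\operatorname{tr}E$ on $\mathcal K$, so $B$ is detecting. Every graph in the table has $\omega=\chi$.

## F PROOF OF THEOREM 6

**Theorem 6 (Estimating $m$).** *Suppose that $\|\langle y,v\rangle\|_{\psi_2}\le K\sqrt{v^\top\Sigma_yv}$ for all $v$, with $K\ge1$. Let $A$ be detecting and $\mathrm{SNR}\ge25\kappa_+$. There is an absolute constant $C$ such that, if $n\ge CK^4(d+\log(1/\delta))$, then with probability at least $1-\delta$,*
$$t_m\ge0.59,\qquad t_k\le0.05\quad(k>m).$$
*On this event Algorithm 1 returns $m$, even if each $t_k$ is computed only to accuracy $0.1$.*

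*Proof.* For i.i.d. centered isotropic vectors with sub-Gaussian constant $K$, the sample covariance is within $C'K^2(\sqrt h+h)$ of $I$ in spectral norm with probability at least $1-\delta$, where $h=(d+\log(2/\delta))/n$ and $C'$ is absolute (Vershynin, 2018, Theorem 4.6.1). Applying this to $\Sigma_y^{-1/2}y$, we may assume
$$0.9\,\Sigma_y\preceq S_y\preceq1.1\,\Sigma_y .\tag{3}$$

*Step 1: larger orders fail.* Let $k>m$, and let $(E,t)$ be feasible with $t>0$. By (1), $\lambda_1(S_y,E)\ge1$ and $\lambda_k(S_y,E)\le1/t$. Theorem 5(ii), together with (2) and (3), gives
$$1/t\ge\Gamma_{m+1}(S_y)\ge\tfrac9{11}\cdot25>20 .$$

*Step 2: the bottom eigenspace carries little signal.* Take $v\in\operatorname{range}U_m$ with $v^\top\Sigma_yv=1$. Let $w$ be its projection onto $\mathcal C^\perp$, and let $a\ge0$ satisfy $a^2=v^\top\Sigma_xv=w^\top\Sigma_xw$. Since $\|\Sigma_\epsilon\|\le\kappa_+\sigma^2\le\sigma_{\mathcal C}^2/25$ and $\kappa_+\ge1$,
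$$\|w\|\le a/\sigma_{\mathcal C},\qquad w^\top\Sigma_\epsilon w\le0.04a^2,\qquad \sigma\le0.2\,\sigma_{\mathcal C}.$$
Courant–Fischer on $\mathcal C$ bounds the $m$th smallest eigenvalue of $S_y$ by $1.1\sigma^2$. Hence
$$\|S_yv\|^2\le1.1\sigma^2\,v^\top S_yv\le(1.1\sigma)^2 .$$
Now expand
$$a^2=w^\top\Sigma_xv=w^\top S_yv-w^\top\Sigma_\epsilon v-w^\top(S_y-\Sigma_y)v .$$
By Cauchy–Schwarz, the first two terms are at most $0.22a$ and $0.2a$ in absolute value. By (3), the third is at most $0.1\sqrt{w^\top\Sigma_yw}\le0.102a$. Thus $a\le0.522$ and $a^2\le0.273$.

*Step 3: the true order passes.* The matrix $E=0.9\,\Sigma_\epsilon$ lies in $\mathcal K$ and satisfies $E\preceq S_y$ by (3). For every $v$ as in Step 2,
$$v^\top Ev=0.9(1-a^2)\ge0.654\ge0.59\,v^\top S_yv .$$
Hence $t_m\ge0.59$. □
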